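\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\off}{\textup{off}}
\newcommand{\diag}{\textup{diag}}

\begin{document}

\title[The convergence region of the naive Jacobi algorithm]{Gershgorin discs and the convergence region of the naive Jacobi eigenvalue algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive Jacobi algorithm diagonalizes a complex $n\times n$ matrix by elementary triangular similarity transformations. It is known to converge quadratically under every cyclic pivot strategy if $80(n-1)\eta\leq\mu$, where $\eta$ is the largest modulus of an off-diagonal entry and $\mu>0$ is the smallest distance between diagonal entries. We enlarge this region in two ways, for $n\geq3$ and in exact arithmetic. First, the algorithm converges whenever the Gershgorin discs of some diagonal scaling of the matrix are pairwise disjoint. After rescaling, the discs of successive iterates are nested, and every cycle at least squares the optimal ratio of their radii to the distances of their centers. Discs that touch do not suffice. Second, the algorithm converges quadratically if $12\gamma\eta\leq1$, where $\gamma$ is the largest sum of reciprocal distances from one diagonal entry to the others. For every diagonal with distinct entries there is a non-diagonalizable matrix with $\gamma\eta\leq3/2$ on which the off-diagonal part stays bounded away from zero. It follows that $80(n-1)$ can be replaced by $68\sqrt{n-1}$, and that the order $\sqrt n$ is optimal. We also give an explicit criterion for almost triangular matrices that holds for every cyclic strategy.
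\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Jacobi-type methods solve an eigenvalue problem through a sequence of problems of order two. This paper concerns the \emph{naive Jacobi algorithm} for general complex matrices, which was introduced by Zacharias~\cite{Zach} and recently taken up by Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur, and Perkovi\'c~\cite{BMP}. Each of its steps diagonalizes a $2\times2$ principal submatrix by two triangular similarity transformations. These are not unitary, and a step can increase the off-diagonal norm. We ask how far from the diagonal form the algorithm can be started with a guarantee of convergence.

For the iterates $A^{(k)}=(a_{ij}^{(k)})$ of $A=A^{(0)}\in\C^{n\times n}$, put
$$\eta_k=\max_{i\neq j}|a_{ij}^{(k)}|,\qquad \mu_k=\min_{i\neq j}|a_{ii}^{(k)}-a_{jj}^{(k)}|,\qquad \off^2(A)=\sum_{i\neq j}|a_{ij}|^2,$$
and let $N=n(n-1)/2$ be the length of a cycle. The main theorem of~\cite{BMP}, Theorem~3.7 there, assumes $n\geq3$, $\mu_0>0$, and
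\begin{equation}\label{eq:old}
80(n-1)\eta_0\leq\mu_0.
\end{equation}
It states that, for any fixed cyclic strategy and $C=80(n-1)/\mu_0$,
\begin{equation}\label{eq:oldrate}
\eta_{(k+1)N}\leq C\eta_{kN}^2,\qquad \off\big(A^{((k+1)N)}\big)\leq C\sqrt{2N}\,\off^2\big(A^{(kN)}\big).
\end{equation}
The experiments in~\cite{BMP} show convergence far outside the region~\eqref{eq:old}.

Local quadratic convergence of Jacobi methods has a long history. For symmetric matrices see Wilkinson~\cite{Wilk}. Paardekooper~\cite{Paar} proved it for a parallel annihilation process on diagonally dominant non-Hermitian matrices with distinct eigenvalues, and Zacharias~\cite{Zach} proved it for the naive algorithm under a condition that involves the unknown eigenvalues. We rely on~\cite{BMP} for the content of~\cite{Zach}, and we have not compared constants with~\cite{Paar}. Individual gaps between diagonal entries have also been used before. Kenmoe et al.~\cite{KKSZ} express the linear convergence of a different, fixed-point iteration through the matrix of inverse gaps, and Shao and Nakatsukasa~\cite{ShNa} use gaps to choose pivots in the symmetric Jacobi method. The weighted Gershgorin discs that we work with are those of Varga~\cite{Varga}.

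Our first result rests on a monotonicity property: after an explicit diagonal rescaling, a step of the algorithm replaces disjoint Gershgorin discs by discs contained in them. The Schwarz lemma turns this property into a quadratic estimate. Our second result refines the entrywise argument of~\cite{BMP}. The change caused by a pivot is inversely proportional to the gap of that pivot, and only a few points of the plane can be at distance about $\mu_0$ from a given diagonal entry.

For $n\geq3$, $\mu_0>0$, and exact arithmetic, we prove the following.
\begin{itemize}
\item If the Gershgorin discs of $A$ are pairwise disjoint after some diagonal similarity, then the algorithm converges under every cyclic strategy. A scale-invariant quantity $\theta_k<1$ that measures the discs satisfies $\theta_{k+1}\leq\theta_k$ and $\theta_{(k+1)N}\leq\theta_{kN}^2$. The threshold $\theta_0<1$ is exact for every diagonal.
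\item With $\gamma_1=\max_i\sum_{j\neq i}|a_{ii}-a_{jj}|^{-1}$, the condition $12\gamma_1\eta_0\leq1$ gives $\eta_{(k+1)N}\leq6\gamma_1\eta_{kN}^2$. It holds if $68\sqrt{n-1}\,\eta_0\leq\mu_0$. If $12\,\off(A)\leq\mu_0$, then the constant $C\sqrt{2N}$ in~\eqref{eq:oldrate} can be replaced by $6/\mu_0$. Each of these conditions follows from~\eqref{eq:old}.
\item For every diagonal, the radius $1/(12\gamma_1)$ is within a factor $18$ of the best possible one. The matrices that show this, like those that show the exactness of $\theta_0<1$, are not diagonalizable. The constant $6\gamma_1$ is within a factor $12$ of the best one that is valid for all cyclic strategies.
\item Almost triangular matrices have a convergence criterion that is explicit and independent of the cyclic strategy.
\end{itemize}

Section~\ref{sec:agm} recalls the algorithm. Section~\ref{sec:cvg} contains the convergence theory, with the main results in Theorems~\ref{tm:discs} and~\ref{tm:norm}. The examples that limit the convergence region are in Section~\ref{sec:sharp}. Section~\ref{sec:mp} draws consequences for preconditioning, and Section~\ref{sec:conclusion} concludes the paper.

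\section{Description of the algorithm}\label{sec:agm}

Let $A\in\C^{n\times n}$, $n\geq3$. Given a pivot pair $(p,q)=(p_k,q_k)$, $p<q$, step $k$ computes
$$A^{(k+1)}=V_k^{-1}A^{(k)}V_k,\qquad V_k=(I+x_ke_pe_q^T)(I+y_ke_qe_p^T).$$
When we discuss a single step we omit the index $k$ and mark the new quantities by a prime. The parameters are those of~\cite[Section~2]{BMP}. Set
$$d=a_{qq}-a_{pp},\qquad s^2=d^2+4a_{pq}a_{qp},$$
with the sign of $s$ chosen so that $|d+s|\geq|d-s|$. If $s=0$, the pair is skipped, that is, $V=I$. Otherwise $h\coloneqq(d+s)/2$ is nonzero, and
$$x=\frac{a_{pq}}{h},\qquad y=-\frac{a_{qp}}{s}.$$
We also use $z\coloneqq a_{qp}/h$ and $t\coloneqq1+xy$. From $(d+s)(d-s)=-4a_{pq}a_{qp}$ we obtain
\begin{equation}\label{eq:ident}
d=(1-xz)h,\qquad s=(1+xz)h,\qquad t=\frac1{1+xz},\qquad y=-tz.
\end{equation}
The step gives $a_{pq}'=a_{qp}'=0$ and, for $i\neq p,q$,
\begin{equation}\label{eq:elements}
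\begin{aligned}
a_{pp}'&=a_{pp}-xa_{qp}, & a_{qq}'&=a_{qq}+xa_{qp},\\
a_{pi}'&=a_{pi}-xa_{qi}, & a_{qi}'&=ta_{qi}-ya_{pi}=t(a_{qi}+za_{pi}),\\
a_{iq}'&=a_{iq}+xa_{ip}, & a_{ip}'&=ta_{ip}+ya_{iq}=t(a_{ip}-za_{iq}).
\end{aligned}
\end{equation}
The remaining entries do not change. If the pivot indices are $i$ and $j$, in either order, and $a_{ji}=0$, then
\begin{equation}\label{eq:shear}
V=I+\chi e_ie_j^T,
\end{equation}
where $\chi=a_{ij}/(a_{jj}-a_{ii})$ if $a_{ii}\neq a_{jj}$, and $\chi=0$ otherwise.

A pivot strategy is \emph{cyclic} if, for every $k$, the steps $kN,\ldots,(k+1)N-1$ use each pair once. The order may change from cycle to cycle. A strategy is \emph{complete} if it uses each pair infinitely often. We say that the algorithm \emph{converges} if $A^{(k)}$ tends to a diagonal matrix $\Lambda$ and $W_k=V_0\cdots V_{k-1}$ tends to a matrix $W$. Since $\det W_k=1$, we then have $A=W\Lambda W^{-1}$.

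We write $A=D+E$, where $D$ is the diagonal part of $A$, and we denote the off-diagonal part of $A^{(k)}$ by $E^{(k)}$. The numbers
$$\delta_{ij}\coloneqq|a_{ii}-a_{jj}|$$
always refer to the starting matrix. Moduli of matrices and inequalities between matrices or vectors are taken entrywise, and $\rho$ is the spectral radius. We recall from~\cite[Chapter~8]{HJ} that
\begin{equation}\label{eq:perron}
\rho(Z)\leq\rho(|Z|)=\inf_{w>0}\max_i\frac{(|Z|w)_i}{w_i}.
\end{equation}

\section{Convergence}\label{sec:cvg}

We treat matrices with disjoint Gershgorin discs in Subsection~\ref{sec:discs}, and almost diagonal matrices whose discs may overlap in Subsection~\ref{sec:diagonal}. Subsection~\ref{sec:triangular} applies the first result to almost triangular matrices.

\subsection{Matrices with disjoint Gershgorin discs}\label{sec:discs}

For a vector $w>0$, let
$$r_i(A,w)\coloneqq\frac1{w_i}\sum_{j\neq i}|a_{ij}|w_j,\qquad G_i(A,w)\coloneqq\{\lambda\in\C:|\lambda-a_{ii}|\leq r_i(A,w)\}.$$
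These are the Gershgorin radii and discs of $\diag(w)^{-1}A\,\diag(w)$. For a matrix with distinct diagonal entries, define
$$\theta(A)\coloneqq\inf_{w>0}\,\max_{i\neq j}\frac{r_i(A,w)+r_j(A,w)}{|a_{ii}-a_{jj}|},\qquad\theta_k\coloneqq\theta\big(A^{(k)}\big).$$
Thus $\theta(A)<1$ if and only if the discs $G_i(A,w)$ are pairwise disjoint for some $w$. Any choice of $w$ gives an upper bound for $\theta(A)$ in $O(n^2)$ operations. By~\eqref{eq:perron},
\begin{equation}\label{eq:thetabound}
\theta(A)\leq\frac{2\rho(|E|)}{\mu_0}\leq\frac{2\min\{(n-1)\eta_0,\ \off(A)\}}{\mu_0}.
\end{equation}

The first lemma shows that the discs shrink.

\begin{Lemma}\label{tm:nested}
Let $w>0$ and $r_i=r_i(A,w)$. Consider a step with the pivot pair $(p,q)$, and assume that
$$\Delta\coloneqq|d|-r_p-r_q>0.$$
Then $|4a_{pq}a_{qp}|<|d|^2$ and $s=d\sqrt{1+4a_{pq}a_{qp}/d^2}$, with the principal square root. The numbers
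$$\xi\coloneqq|x|\frac{w_q}{w_p},\qquad\zeta\coloneqq|z|\frac{w_p}{w_q}$$
are smaller than one. Define $w'>0$ by
\begin{equation}\label{eq:weights}
w_p'=\frac{1-\xi}{|t|(1-\xi\zeta)}\,w_p,\qquad w_q'=\frac{1-\zeta}{1-\xi\zeta}\,w_q,\qquad w_i'=w_i\quad(i\neq p,q).
\end{equation}
Then the radii $r_i'=r_i(A',w')$ satisfy $r_i'\leq r_i$ for $i\neq p,q$, and
\begin{equation}\label{eq:shrink}
r_p'+|a_{pp}'-a_{pp}|\leq r_p-\xi\Delta,\qquad r_q'+|a_{qq}'-a_{qq}|\leq r_q-\zeta\Delta.
\end{equation}
In particular, $G_i(A',w')\subseteq G_i(A,w)$ for all $i$.
\end{Lemma}

\begin{proof}
We have $|4a_{pq}a_{qp}|\leq4r_pr_q\leq(r_p+r_q)^2<|d|^2$. Hence $s\neq0$, and the principal root has a positive real part. Since
$$|d+s|^2-|d-s|^2=4|d|^2\operatorname{Re}(s/d),$$
the algorithm selects this root, and $|d-s|<|d+s|$. By~\eqref{eq:ident},
$$\xi\zeta=|xz|=\frac{|d-s|}{|d+s|}<1,\qquad|d|\leq(1+\xi\zeta)|h|,\qquad|t|(1-\xi\zeta)\leq1.$$
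The contribution of the pivot entries to $r_p$ and $r_q$ is $\xi|h|$ and $\zeta|h|$, respectively. Therefore,
$$(\xi+\zeta)|h|\leq r_p+r_q<|d|\leq(1+\xi\zeta)|h|,$$
that is, $(1-\xi)(1-\zeta)>0$. Together with $\xi\zeta<1$, this gives $\xi,\zeta<1$.

The weights~\eqref{eq:weights} solve the system
$$|t|w_p'+|x|w_q'=w_p,\qquad|tz|w_p'+w_q'=w_q.$$
For $i\neq p,q$, it follows from~\eqref{eq:elements} that
$$|a_{ip}'|w_p'+|a_{iq}'|w_q'\leq|a_{ip}|\big(|t|w_p'+|x|w_q'\big)+|a_{iq}|\big(|tz|w_p'+w_q'\big)=|a_{ip}|w_p+|a_{iq}|w_q.$$
Hence $r_i'\leq r_i$.

In the rows $p$ and $q$ the pivot entries disappear, and~\eqref{eq:elements} gives
\begin{align*}
r_p'w_p'&\leq w_p\big[(r_p-\xi|h|)+\xi(r_q-\zeta|h|)\big],\\
r_q'w_q'&\leq|t|\,w_q\big[(r_q-\zeta|h|)+\zeta(r_p-\xi|h|)\big].
\end{align*}
We insert~\eqref{eq:weights} and use $|t|(1-\xi\zeta)\leq1$ to get
\begin{equation}\label{eq:rows}
\begin{aligned}
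(1-\xi)r_p'&\leq r_p+\xi r_q-\xi(1+\zeta)|h|,\\
(1-\zeta)r_q'&\leq r_q+\zeta r_p-\zeta(1+\xi)|h|.
\end{aligned}
\end{equation}
Since $r_q=|d|-r_p-\Delta\leq(1+\xi\zeta)|h|-r_p-\Delta$, the first inequality implies
$$(1-\xi)r_p'\leq(1-\xi)\big(r_p-\xi\zeta|h|\big)-\xi\Delta.$$
Now divide by $1-\xi$ and note that $|a_{pp}'-a_{pp}|=|xa_{qp}|=\xi\zeta|h|$. This proves the first inequality in~\eqref{eq:shrink}. The second one follows in the same way from the second inequality in~\eqref{eq:rows}.
\end{proof}

The rescaling belongs to the analysis only, and the algorithm is not modified. To deduce convergence we have to show that the weights do not degenerate.

\begin{Proposition}\label{tm:converge}
If $\mu_0>0$ and $\theta(A)<1$, then $A$ has simple eigenvalues and the algorithm converges under every complete pivot strategy.
\end{Proposition}

\begin{proof}
Choose $w^{(0)}$ such that the discs $G_i(A,w^{(0)})$ are pairwise disjoint, and let $\Delta_0>0$ be the smallest distance between two of them. By induction, Lemma~\ref{tm:nested} applies at every step. It produces weights $w^{(k)}$ and nested discs, so its quantity $\Delta$ is always at least $\Delta_0$. Summing~\eqref{eq:shrink} over the steps, we obtain
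$$\Delta_0\sum_{k\geq0}(\xi_k+\zeta_k)\leq\sum_ir_i(A,w^{(0)})<\infty.$$
The factors that multiply $w_p$ and $w_q$ in~\eqref{eq:weights} are positive and of the form $1+O(\xi_k+\zeta_k)$. Hence every $w_i^{(k)}$ has a finite positive limit. Since also $t_k\to1$, it follows that $\sum_k(|x_k|+|y_k|)<\infty$.

Therefore $W_k$ converges to a matrix of determinant one, and $A^{(k)}=W_k^{-1}AW_k$ converges as well. Each off-diagonal entry is zero infinitely often, so the limit is diagonal. Its entries lie in the disjoint discs $G_i(A,w^{(0)})$, so they are distinct.
\end{proof}

For the rate of convergence we need a Schwarz lemma for the Perron root. It is a consequence of Vesentini's theorem on the subharmonicity of the spectral radius~\cite{Ves}, but a direct proof is short.

\begin{Lemma}\label{tm:schwarz}
Let $0<\tau<1$, and let $F$ be an $n\times n$ matrix function that is holomorphic for $|\omega|<1/\tau$. If $\rho(|F(\omega)|)\leq1$ in this disc and $F(\omega)=O(\omega^2)$ as $\omega\to0$, then $\rho(|F(1)|)\leq\tau^2$.
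\end{Lemma}

\begin{proof}
Multiply the entries of $F$ by constants of modulus one to obtain a function $H$ with $H(1)=|F(1)|$. By~\eqref{eq:perron}, $\rho(H(\omega))\leq1$. For $m\geq1$, the holomorphic function $\operatorname{tr}H(\omega)^m$ is bounded by $n$ and is divisible by $\omega^{2m}$. The maximum principle, applied to the quotient, gives $|\operatorname{tr}H(1)^m|\leq n\tau^{2m}$. If $\lambda_i$ are the eigenvalues of $H(1)$, then
$$\sum_{m\geq0}u^m\operatorname{tr}H(1)^m=\sum_i\frac1{1-\lambda_iu}$$
therefore has no pole in $|u|<\tau^{-2}$. Hence $|\lambda_i|\leq\tau^2$ for all $i$.
\end{proof}

We can now prove the first main result.

\begin{Theorem}\label{tm:discs}
Let $A\in\C^{n\times n}$, $n\geq3$, satisfy $\mu_0>0$ and $\theta(A)<1$. Then the naive Jacobi algorithm converges under every complete pivot strategy, and $\theta_{k+1}\leq\theta_k$ for all $k$. If the steps $k,\ldots,l-1$ use every pivot pair, then $\theta_l\leq\theta_k^2$. In particular, under every cyclic strategy,
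$$\theta_{(k+1)N}\leq\theta_{kN}^2,\qquad k\geq0.$$
\end{Theorem}

\begin{proof}
Convergence was shown in Proposition~\ref{tm:converge}. For the inequalities it is enough to take $k=0$, because we can restart the algorithm at any iterate.

We begin with an observation. Suppose that a matrix $A'$, a vector $w'>0$, and a number $0<\sigma<1$ satisfy
\begin{equation}\label{eq:obs}
r_i(A',w')+r_j(A',w')+c_i+c_j\leq\sigma\delta_{ij},\qquad i\neq j,
\end{equation}
where $c_i=|a_{ii}'-a_{ii}|$. Then the diagonal entries of $A'$ are distinct, and
$$r_i(A',w')+r_j(A',w')\leq\sigma(\delta_{ij}-c_i-c_j)\leq\sigma|a_{ii}'-a_{jj}'|.$$
Thus~\eqref{eq:obs} implies $\theta(A')\leq\sigma$.

Fix $\tau$ with $\theta_0<\tau<1$, and choose $w$ such that $r_i=r_i(A,w)$ satisfy $r_i+r_j<\tau\delta_{ij}$ for $i\neq j$. By Lemma~\ref{tm:nested}, relation~\eqref{eq:obs} holds for $A'=A^{(1)}$ and $\sigma=\tau$. Letting $\tau\to\theta_0$ gives $\theta_1\leq\theta_0$.

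For the quadratic estimate, choose $b_i>r_i/\tau$ such that $b_i+b_j\leq\delta_{ij}$ for $i\neq j$. Apply the steps $0,\ldots,l-1$, with the same pivot pairs, to
$$A(\omega)=D+\omega E,\qquad|\omega|<1/\tau.$$
The discs $G_i(A(\omega),w)$ have radii $|\omega|r_i<b_i$, so they are disjoint and Lemma~\ref{tm:nested} applies at every step. The square root is always the principal one, taken at a point at distance less than one from $1$. Hence $A^{(l)}(\omega)$ is holomorphic in $\omega$. Since the discs are nested, for each $\omega$ there is a vector $\tilde w>0$ with
$$|a_{ii}^{(l)}(\omega)-a_{ii}|+r_i\big(A^{(l)}(\omega),\tilde w\big)\leq b_i,\qquad1\leq i\leq n.$$
By~\eqref{eq:perron}, the function
$$F(\omega)=\diag(b_1,\ldots,b_n)^{-1}\big(A^{(l)}(\omega)-D\big)$$
satisfies $\rho(|F(\omega)|)\leq1$.

At $\omega=0$ all iterates equal $D$. Thus all off-diagonal entries and all parameters $x,y$ are $O(\omega)$. According to~\eqref{eq:elements}, a step annihilates its two pivot entries and changes every other entry by $O(\omega^2)$. Every off-diagonal entry is annihilated at least once, so $F(\omega)=O(\omega^2)$. Lemma~\ref{tm:schwarz} gives $\rho(|F(1)|)\leq\tau^2$.

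Let $\tau^2<\sigma<1$. By~\eqref{eq:perron} there is $w'>0$ such that
$$|a_{ii}^{(l)}-a_{ii}|+r_i(A^{(l)},w')\leq\sigma b_i,\qquad1\leq i\leq n.$$
Then~\eqref{eq:obs} holds for $A'=A^{(l)}$, and $\theta_l\leq\sigma$. It remains to let $\sigma\to\tau^2$ and $\tau\to\theta_0$.
\end{proof}

By~\eqref{eq:thetabound}, the theorem applies if $2(n-1)\eta_0<\mu_0$ or $2\,\off(A)<\mu_0$. It can also be phrased in terms of the eigenvalues. The Bauer--Fike argument below is the one used in~\cite[Proposition~5.2]{BMP}.

\begin{Corollary}\label{tm:gap}
Let $A$ have simple eigenvalues, and let $\delta$ be the smallest distance between two of them. If $4\,\off(A)<\delta$, then $\mu_0>0$ and $\theta(A)<1$.
\end{Corollary}

\begin{proof}
By the Bauer--Fike theorem, every eigenvalue is within $\|E\|_2\leq\off(A)$ of a diagonal entry. Two eigenvalues cannot be that close to the same entry, so this correspondence is a bijection. Hence $\mu_0\geq\delta-2\,\off(A)>2\,\off(A)$, and~\eqref{eq:thetabound} applies.
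\end{proof}

\subsection{Almost diagonal matrices}\label{sec:diagonal}

Theorem~\ref{tm:discs} tolerates a dense off-diagonal part with entries of size $\mu_0/n$. We now show that much larger entries are allowed, although the discs may then overlap.

Assume $\mu_0>0$. Let $1\leq\alpha\leq\infty$ and $1/\alpha+1/\beta=1$. Denote by $\|Z\|_{[\alpha]}$ the largest $\ell^\alpha$-norm of a row of $Z$, and set
$$\gamma_\beta\coloneqq\max_i\big\|(\delta_{ij}^{-1})_{j\neq i}\big\|_\beta.$$
For $\alpha=\infty$ we have $\|E^{(k)}\|_{[\infty]}=\eta_k$, and $\gamma_1$ is the quantity from Section~\ref{sec:intro}. In this subsection $(\|\cdot\|,\gamma)$ stands for one of the pairs
\begin{equation}\label{eq:pairs}
\big(\|\cdot\|_{[\alpha]},\,\gamma_\beta\big)\qquad\text{or}\qquad\big(\|\cdot\|_F,\,1/\mu_0\big).
\end{equation}
In each case $\gamma\mu_0\geq1$. The norm is a monotone function of the moduli of the entries, and it bounds each of them.

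For a matrix $P\geq0$ with zero diagonal, let $\widehat P$ be the matrix with zero diagonal and with the entries $\widehat P_{ij}=P_{ij}/\delta_{ij}$, $i\neq j$.

\begin{Lemma}\label{tm:products}
For every $P\geq0$ with zero diagonal,
$$\|\widehat PP\|\leq\gamma\|P\|^2,\qquad\|P\widehat P\|\leq\gamma\|P\|^2,\qquad(\widehat PP)_{ii}\leq\mu_0\gamma^2\|P\|^2.$$
\end{Lemma}

\begin{proof}
The third inequality follows from the first and from $\gamma\mu_0\geq1$. For the Frobenius norm, the first two follow from $\widehat P\leq P/\mu_0$ and submultiplicativity.

Let $\|\cdot\|=\|\cdot\|_{[\alpha]}$. By H\"older's inequality, each row sum of $\widehat P$ is at most $\gamma_\beta\|P\|$. A row of $\widehat PP$ is a combination of the rows of $P$ with coefficients from a row of $\widehat P$, which proves the first inequality. For $\alpha<\infty$, H\"older's inequality also gives
$$\sum_j(P\widehat P)_{ij}^\alpha=\sum_j\Big(\sum_{u\neq j}\frac{P_{iu}P_{uj}}{\delta_{uj}}\Big)^\alpha\leq\gamma_\beta^\alpha\sum_uP_{iu}^\alpha\sum_jP_{uj}^\alpha\leq\gamma_\beta^\alpha\|P\|^{2\alpha}.$$
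For $\alpha=\infty$ we have $(P\widehat P)_{ij}\leq\|P\|^2\sum_{u\neq j}\delta_{uj}^{-1}\leq\gamma_1\|P\|^2$.
\end{proof}

The next lemma follows each entry through one cycle, as in~\cite[Lemma~3.4]{BMP}, but it keeps the individual gaps and the individual entries.

\begin{Lemma}\label{tm:cycle}
Let the strategy be cyclic. For some $k\geq0$, suppose that $\varepsilon\coloneqq\gamma\|E^{(kN)}\|\leq\frac1{12}$ and
\begin{equation}\label{eq:room}
|a_{ii}^{(kN)}-a_{ii}|\leq\Big(\frac1{40}-\frac52\varepsilon^2\Big)\mu_0,\qquad1\leq i\leq n.
\end{equation}
Then $\gamma\|E^{((k+1)N)}\|\leq6\varepsilon^2$, and, for $kN\leq l\leq(k+1)N$,
\begin{equation}\label{eq:drift}
|a_{ii}^{(l)}-a_{ii}^{(kN)}|\leq\frac52\varepsilon^2\mu_0,\qquad1\leq i\leq n.
\end{equation}
\end{Lemma}

\begin{proof}
Let $M^{(l)}$ be the entrywise maximum of $|E^{(kN)}|,\ldots,|E^{(l)}|$. We prove~\eqref{eq:drift} together with
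\begin{equation}\label{eq:majorant}
\gamma\|M^{(l)}\|\leq\frac32\varepsilon
\end{equation}
by induction on $l$. Both hold for $l=kN$. Assume that they hold up to some $l<(k+1)N$, and put $M=M^{(l)}$ and $m=\gamma\|M\|\leq\frac18$.

Consider any of the steps $kN,\ldots,l$, with the pivot pair $(p,q)$, and write $\delta=\delta_{pq}$. By~\eqref{eq:room} and~\eqref{eq:drift}, $|d|\geq\delta-\mu_0/20\geq0.95\,\delta$. The two pivot entries have moduli at most $\|M\|\leq m\mu_0\leq\delta/8$. Hence
$$|s|^2\geq\Big(0.95^2-\frac1{16}\Big)\delta^2=0.84\,\delta^2.$$
The choice of the sign of $s$ gives $|h|\geq|d|/2$, so that $|d-h|=|a_{pq}a_{qp}|/|h|\leq\delta/30$. Thus both $|s|$ and $|h|$ are at least $0.91\,\delta$, and
\begin{equation}\label{eq:xy}
|x|\leq1.1\,\widehat M_{pq},\qquad|y|\leq1.1\,\widehat M_{qp}.
\end{equation}

The step moves the diagonal entries $p$ and $q$ by at most $1.1\,M_{pq}M_{qp}/\delta_{pq}$. Each pair occurs once in a cycle, so Lemma~\ref{tm:products} yields
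$$|a_{ii}^{(l+1)}-a_{ii}^{(kN)}|\leq1.1\,(\widehat MM)_{ii}\leq1.1\,m^2\mu_0\leq\frac52\varepsilon^2\mu_0.$$
This is~\eqref{eq:drift} for $l+1$.

Now fix $i\neq j$ and let $u\neq i,j$. By~\eqref{eq:elements} and~\eqref{eq:xy}, the steps with the pivot indices $\{i,u\}$ and $\{u,j\}$ give, respectively,
\begin{align*}
|a_{ij}'|&\leq\big(1+1.21\,\widehat M_{iu}\widehat M_{ui}\big)|a_{ij}|+1.1\,\widehat M_{iu}M_{uj},\\
|a_{ij}'|&\leq\big(1+1.21\,\widehat M_{ju}\widehat M_{uj}\big)|a_{ij}|+1.1\,M_{iu}\widehat M_{uj}.
\end{align*}
The step with the indices $\{i,j\}$ annihilates the entry, and no other step changes it. For every index $i$,
$$\sum_u\widehat M_{iu}\widehat M_{ui}\leq\frac{(\widehat MM)_{ii}}{\mu_0}\leq m^2\leq\frac1{64}.$$
Therefore the product of all the factors in parentheses is at most $e^{2.42/64}<1.04$, and
\begin{equation}\label{eq:recursion}
M^{(l+1)}\leq1.04\,\Big(|E^{(kN)}|+1.1\big(\widehat MM+M\widehat M\big)\Big).
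\end{equation}
By Lemma~\ref{tm:products},
$$\gamma\|M^{(l+1)}\|\leq1.04\,(\varepsilon+2.2\,m^2)\leq1.04\Big(1+\frac{4.95}{12}\Big)\varepsilon\leq\frac32\varepsilon.$$
This proves~\eqref{eq:majorant} for $l+1$ and completes the induction.

Finally, take $l+1=(k+1)N$. Every off-diagonal entry has been annihilated in the cycle, and we can start its recursion from zero at that step. This removes the term $|E^{(kN)}|$ and gives
$$|E^{((k+1)N)}|\leq1.04\cdot1.1\,\big(\widehat MM+M\widehat M\big).$$
Hence $\gamma\|E^{((k+1)N)}\|\leq1.04\cdot4.95\,\varepsilon^2\leq6\varepsilon^2$.
\end{proof}

The second main result follows.

\begin{Theorem}\label{tm:norm}
Let $A\in\C^{n\times n}$, $n\geq3$, with $\mu_0>0$, and let $(\|\cdot\|,\gamma)$ be one of the pairs~\eqref{eq:pairs}. If
$$12\gamma\|E\|\leq1,$$
then the naive Jacobi algorithm converges under every cyclic strategy, and
$$\|E^{((k+1)N)}\|\leq6\gamma\|E^{(kN)}\|^2,\qquad k\geq0.$$
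In particular, $12\gamma_1\eta_0\leq1$ implies $\eta_{(k+1)N}\leq6\gamma_1\eta_{kN}^2$.
\end{Theorem}

\begin{proof}
Put $\varepsilon_k=\gamma\|E^{(kN)}\|$. Suppose that Lemma~\ref{tm:cycle} applies to the cycles $0,\ldots,k-1$. Then $\varepsilon_j\leq2^{-j}/12$ for $j\leq k$, and
$$\frac{|a_{ii}^{(kN)}-a_{ii}|}{\mu_0}+\frac52\varepsilon_k^2\leq\frac52\sum_{j=0}^k\varepsilon_j^2\leq\frac52\cdot\frac43\cdot\frac1{144}<\frac1{40}.$$
Thus the lemma applies to the cycle $k$. By induction it applies to all cycles, which proves the estimate. Moreover, $\eta_{kN}\to0$ and $\mu_{kN}\geq0.95\,\mu_0$. By~\eqref{eq:thetabound}, $\theta_{kN}<1$ for large $k$, and Proposition~\ref{tm:converge} gives convergence.
\end{proof}

To compare the theorem with~\eqref{eq:old} and~\eqref{eq:oldrate}, we bound $\gamma$ in terms of $n$ and $\mu_0$.

\begin{Corollary}\label{tm:explicit}
Let $n\geq3$ and $\mu_0>0$. Under any cyclic strategy, the algorithm converges in each of the following cases, with the stated estimate.
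\begin{itemize}
\item[(i)] If $68\sqrt{n-1}\,\eta_0\leq\mu_0$, then $\eta_{(k+1)N}\leq34\sqrt{n-1}\,\eta_{kN}^2/\mu_0$.
\item[(ii)] If the diagonal entries of $A$ lie on a line and $24(1+\ln n)\eta_0\leq\mu_0$, then $\eta_{(k+1)N}\leq12(1+\ln n)\,\eta_{kN}^2/\mu_0$.
\item[(iii)] If $12\,\off(A)\leq\mu_0$, then $\off(A^{((k+1)N)})\leq6\,\off^2(A^{(kN)})/\mu_0$.
\item[(iv)] If $34\sqrt{1+\ln n}\,\|E\|_2\leq\mu_0$, or if the diagonal entries lie on a line and $22\|E\|_2\leq\mu_0$, then $\|E^{((k+1)N)}\|_{[2]}\leq6\gamma_2\|E^{(kN)}\|_{[2]}^2$.
\end{itemize}
\end{Corollary}

\begin{proof}
Fix a diagonal entry, and let $R_1\leq\cdots\leq R_{n-1}$ be its distances to the other ones. The open discs of radius $\mu_0/2$ around this entry and its $j$ nearest neighbors are disjoint, and they lie in a disc of radius $R_j+\mu_0/2$. Comparing the areas, we get $R_j\geq\mu_0(\sqrt{j+1}-1)/2$. For $j\geq8$ this is at least $\mu_0\sqrt{j/8}$, and for $j<8$ the same bound follows from $R_j\geq\mu_0$. Therefore,
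$$\gamma_1\leq\frac{4\sqrt{2(n-1)}}{\mu_0},\qquad\gamma_2\leq\frac{\sqrt{8(1+\ln n)}}{\mu_0}.$$
On a line we have $R_j\geq\lceil j/2\rceil\mu_0$, so that $\gamma_1\leq2(1+\ln n)/\mu_0$ and $\gamma_2\leq\pi/(\sqrt3\,\mu_0)$. Since $\|E\|_{[2]}\leq\|E\|_2$, all four claims follow from Theorem~\ref{tm:norm}.
\end{proof}

Condition~\eqref{eq:old} implies the assumption of (i). It also implies the assumption of (iii), because $\off(A)\leq\sqrt{n(n-1)}\,\eta_0$. Both constants in~\eqref{eq:oldrate} are thus reduced for every $n\geq3$.

\begin{Remark}
Neither of Theorems~\ref{tm:discs} and~\ref{tm:norm} contains the other. A triangular matrix with distinct diagonal entries has $\theta(A)=0$, however large $E$ is. On the other hand, let the diagonal entries be equally spaced on a line, and let all off-diagonal entries have the modulus $\eta_0=\mu_0/(24(1+\ln n))$. The inequality $w_i/w_j+w_j/w_i\geq2$ gives $\sum_ir_i(A,w)\geq n(n-1)\eta_0$, while disjoint discs would have radii below $\mu_0$. Hence $\theta(A)\geq1$ for large $n$.

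The theorems do combine. Under a cyclic strategy and the assumptions of Theorem~\ref{tm:discs}, the iterates tend to a diagonal matrix with distinct entries. Theorem~\ref{tm:norm} then applies from some cycle on, so $\eta_{kN}$ and $\off(A^{(kN)})$ ultimately converge quadratically.
\end{Remark}

\subsection{Almost triangular matrices}\label{sec:triangular}

For the row-wise strategy, \cite[Theorem~3.9]{BMP} shows by a continuity argument that a matrix close enough to triangular form satisfies~\eqref{eq:old} after one cycle. The required closeness is not quantified there. Theorem~\ref{tm:discs} gives an explicit condition for convergence, under any strategy.

\begin{Theorem}\label{tm:triangular}
Let $A\in\C^{n\times n}$, $n\geq3$, with $\mu_0>0$. Suppose that, for some $b>0$,
$$|a_{ij}|\leq b\quad\text{for }i<j,\qquad|a_{ij}|\leq b\Big(1+\frac{2b}{\mu_0}\Big)^{-n}\quad\text{for }i>j.$$
Then $\theta(A)<1$, and all conclusions of Theorem~\ref{tm:discs} hold.
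\end{Theorem}

\begin{proof}
Let $\kappa=(1+2b/\mu_0)^{-1}$ and $w_j=\kappa^j$. For every $i$,
$$r_i(A,w)\leq b\sum_{j>i}\kappa^{j-i}+b\sum_{j<i}\kappa^{n+j-i}=b\sum_{u=1}^{n-1}\kappa^u<\frac{b\kappa}{1-\kappa}=\frac{\mu_0}2.$$
Hence the discs $G_i(A,w)$ are pairwise disjoint.
\end{proof}

For a fixed diagonal and $b\to\infty$, the bound on the lower triangle is of order $b^{1-n}$, and this order is necessary. Indeed, let the only nonzero entries of $E$ be $a_{i,i+1}=b$ and $a_{n1}$. The characteristic polynomial is $f(\lambda)-b^{n-1}a_{n1}$, where $f(\lambda)=\prod_i(\lambda-a_{ii})$, and all eigenspaces are one-dimensional. If $b^{n-1}a_{n1}$ is a critical value of $f$, then $A$ is not diagonalizable.

\section{Examples that limit the convergence region}\label{sec:sharp}

In this section $D$ is an arbitrary diagonal matrix of order $n\geq3$ with distinct entries. The numbers $\mu_0$ and $\gamma_\beta$ depend only on $D$.

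\subsection{Touching discs}

\begin{Proposition}\label{tm:touch}
There is a matrix $A=D+E$, where $E$ has zero diagonal, such that $\theta(A)=1$, $\|E\|_{[\alpha]}=\mu_0/2$ for all $\alpha$, and $A^{(k)}=A$ for all $k$ under every strategy.
\end{Proposition}

\begin{proof}
Choose $p<q$ with $\delta_{pq}=\mu_0$, and let $a_{pq}=-a_{qp}=(a_{qq}-a_{pp})/2$ be the only nonzero entries of $E$. For the pair $(p,q)$ we have $s=0$, and for all other pairs $x=y=0$. Thus no step changes $A$. Equal weights give $\theta(A)\leq1$, and Theorem~\ref{tm:discs} excludes $\theta(A)<1$.
\end{proof}

The threshold in Theorem~\ref{tm:discs} is therefore exact. In particular, for every $D$, the largest open ball in the row-sum norm $\|\cdot\|_{[1]}$ on which the algorithm converges has the radius $\mu_0/2$.

\subsection{The radius in Theorem~\ref{tm:norm}}

The previous example does not explain why the radius should decrease with $n$. For that we use the combined effect of many small entries, which moves an eigenvalue onto another diagonal entry.

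\begin{Theorem}\label{tm:sharp}
For every $1\leq\alpha\leq\infty$ there is a matrix $E$ with zero diagonal and
$$\gamma_\beta\|E\|_{[\alpha]}\leq\frac32$$
such that the iterates of $A=D+E$ satisfy $\inf_k\eta_k>0$ under every complete pivot strategy.
\end{Theorem}

\begin{proof}
If $\gamma_\beta\mu_0\leq3$, we take the matrix from Proposition~\ref{tm:touch}. Assume that $\gamma_\beta\mu_0>3$. Since $\gamma_\beta\leq(n-1)/\mu_0$, we have $n\geq5$. Let $m$ be an index at which the maximum in the definition of $\gamma_\beta$ is attained, and let $J$ be the set of the other indices. The algorithm commutes with shifts, so we may assume that $a_{mm}=0$. The vector $v=(1/a_{jj})_{j\in J}$ then has $\|v\|_\beta=\gamma_\beta$.

Let $\mathcal L$ be the affine space of the matrices $B=(b_{ij})_{i,j\in J}$ with $b_{jj}=a_{jj}$ and $Bv=0$. Its equations are
$$\sum_{j\in J\setminus\{i\}}b_{ij}v_j=-1,\qquad i\in J.$$
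Deleting one component of $v$ leaves a vector of $\ell^\beta$-norm at least $\gamma_\beta-1/\mu_0>\frac23\gamma_\beta$. By the case of equality in H\"older's inequality, $\mathcal L$ contains a matrix whose off-diagonal part $E_B$ satisfies
\begin{equation}\label{eq:small}
\gamma_\beta\|E_B\|_{[\alpha]}<\frac32.
\end{equation}

Next, we show that $\mathcal L$ contains a matrix with simple eigenvalues. Take a real-linear functional $\varphi\colon\C\to\mathbb R$ that vanishes at no $a_{jj}$, $j\in J$. After a change of sign, it is positive at two or more of these points. Let $i_1,i_2\in J$ give its two largest values. Set $b_{i_1i_2}=-a_{i_2i_2}$ and $b_{ii_1}=-a_{i_1i_1}$ for $i\neq i_1$, and let the other off-diagonal entries be zero. This matrix belongs to $\mathcal L$, and it is block triangular after a permutation. Its eigenvalues are
$$0,\qquad a_{i_1i_1}+a_{i_2i_2},\qquad a_{jj}\quad(j\in J\setminus\{i_1,i_2\}).$$
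They are distinct, because $\varphi$ is larger at the second one than at all the others. The discriminant of the characteristic polynomial is therefore a nonzero polynomial on $\mathcal L$, and the matrices with simple eigenvalues are dense in $\mathcal L$. We fix such a matrix $B$ that satisfies~\eqref{eq:small}.

Choose a vector $c$ with $\gamma_\beta\|c\|_\alpha\leq\frac32$ and $c^Tv\neq0$. With the index $m$ displayed first, put
$$A=\begin{bmatrix}0&c^T\\0&B\end{bmatrix}.$$
All iterates have the same form, with blocks $c^{(k)}$ and $B^{(k)}$. Indeed, by~\eqref{eq:shear}, a step with the pivot indices $\{m,j\}$ leaves $B^{(k)}$ unchanged and subtracts a multiple of its $j$th row from $(c^{(k)})^T$. A step with both pivot indices in $J$ is a step of the algorithm on $B^{(k)}$, and it multiplies $(c^{(k)})^T$ from the right by its transformation matrix. Let $Y_k$ be the product of the transformations of the second kind among the first $k$ steps, and let $v^{(k)}=Y_k^{-1}v$. Both kinds of steps preserve the relations
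\begin{equation}\label{eq:invariant}
B^{(k)}v^{(k)}=0,\qquad(c^{(k)})^Tv^{(k)}=c^Tv.
\end{equation}

Suppose that $\inf_k\eta_k=0$. The matrices $B^{(k)}$ are similar to $B$, so Corollary~\ref{tm:gap} gives $\theta(B^{(k)})<1$ for some $k$. By Proposition~\ref{tm:converge}, $Y_k$ converges to a nonsingular matrix, and hence the vectors $v^{(k)}$ are bounded. But~\eqref{eq:invariant} implies $\eta_k\|v^{(k)}\|_1\geq|c^Tv|>0$ for all $k$, which is a contradiction.
\end{proof}

For each $D$, the supremum of the radii of the $\|\cdot\|_{[\alpha]}$-balls on which the algorithm converges thus lies between $1/(12\gamma_\beta)$ and $3/(2\gamma_\beta)$. This is true for each cyclic strategy separately. Two choices of $D$ show that the orders in Corollary~\ref{tm:explicit}(i) and (ii) are optimal.

\begin{Corollary}\label{tm:grid}
For every $n\geq3$ there is a matrix with $\mu_0>0$ and $\eta_0\leq2.2\,\mu_0/\sqrt{n-1}$ such that $\inf_k\eta_k>0$ under every complete strategy. There is also such a matrix with real diagonal entries and $\eta_0\leq1.5\,\mu_0/\ln n$.
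\end{Corollary}

\begin{proof}
Take $n$ points, two of them adjacent, from a square grid with spacing $\mu_0$ and $\lceil\sqrt n\,\rceil$ points on a side. Their distances are at most $\sqrt{2(n-1)}\,\mu_0$, so $\gamma_1\geq\sqrt{(n-1)/2}\,/\mu_0$. For the points $a_{jj}=j\mu_0$ we have $\gamma_1\geq(\ln n)/\mu_0$. In both cases apply Theorem~\ref{tm:sharp} with $\alpha=\infty$.
\end{proof}

The matrices in Proposition~\ref{tm:touch} and Theorem~\ref{tm:sharp} are not diagonalizable. They limit every criterion that, like~\eqref{eq:old}, uses only the diagonal and the norm of $E$. We do not claim divergence for matrices with simple eigenvalues.

\subsection{The constant in Theorem~\ref{tm:norm}}

The last example does have simple eigenvalues.

\begin{Proposition}\label{tm:constant}
For every $1\leq\alpha\leq\infty$ and $\varepsilon>0$ there are a cyclic strategy and a matrix $A=D+E$ with simple eigenvalues, where $E$ has zero diagonal, such that
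$$\|E\|_{[\alpha]}=\varepsilon,\qquad\|E^{(N)}\|_{[\alpha]}\geq\frac12\gamma_\beta\varepsilon^2.$$
\end{Proposition}

\begin{proof}
Let $m$ be an index at which the maximum in the definition of $\gamma_\beta$ is attained. Let $l$ maximize $\delta_{ml}$, and let $J$ contain the remaining indices. Then $\|(\delta_{mj}^{-1})_{j\in J}\|_\beta\geq\gamma_\beta/2$, since only the smallest component has been deleted. For $j\in J$, put $a_{jl}=\varepsilon$, and choose the entries $a_{mj}$ so that
$$\|(a_{mj})_{j\in J}\|_\alpha=\varepsilon,\qquad\Big|\sum_{j\in J}\frac{a_{mj}}{a_{jj}-a_{mm}}\Big|\geq\frac12\gamma_\beta\varepsilon.$$
Let all other entries of $E$ be zero. The matrix $A$ is triangular after a permutation, so its eigenvalues are simple.

Start the cycle with the indices $\{m,l\}$, and continue with $\{m,j\}$, $j\in J$. The first step changes nothing. By~\eqref{eq:shear}, the step $\{m,j\}$ annihilates $a_{mj}$, subtracts $\varepsilon a_{mj}/(a_{jj}-a_{mm})$ from $a_{ml}$, and changes no other entry. After these steps, all nonzero off-diagonal entries are in the column $l$, and each remaining step changes only its own pivot entry. Hence $|a_{ml}^{(N)}|\geq\gamma_\beta\varepsilon^2/2$.
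\end{proof}

\section{Consequences for preconditioning}\label{sec:mp}

The mixed-precision algorithms of~\cite[Section~5]{BMP} apply the naive Jacobi algorithm to $\widetilde A=\widetilde V^{-1}A\widetilde V$, where $\widetilde V$ comes from an eigendecomposition or a Schur decomposition in low precision. Our results weaken the assumptions needed for the subsequent iteration, which is again understood in exact arithmetic.

Let $\delta>0$ be the smallest distance between two eigenvalues of $\widetilde A$. For the eigenvector preconditioner, \cite[Proposition~5.2]{BMP} requires $(80(n-1)+2)\,\off(\widetilde A)\leq\delta$. By Corollary~\ref{tm:gap}, the conclusions of Theorem~\ref{tm:discs} hold as soon as
$$4\,\off(\widetilde A)<\delta,$$
a condition that does not depend on $n$. For the Schur preconditioner, Theorem~\ref{tm:triangular} provides a test that can be evaluated on $\widetilde A$, and the row-wise strategy is no longer required.

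As an illustration, \cite[Section~6.1]{BMP} reports the value $80(n-1)\eta_0/\mu_0=8$ for a matrix of order $200$ after eigenvector preconditioning in single precision. Convergence was observed although~\eqref{eq:old} fails. By~\eqref{eq:thetabound}, any value below $40$ gives $\theta_0<1$, so this matrix is covered by Theorem~\ref{tm:discs}.

\section{Conclusion}\label{sec:conclusion}

Disjoint Gershgorin discs, after any diagonal scaling, guarantee convergence of the naive Jacobi algorithm under every complete pivot strategy, and touching discs do not. In the maximum norm, the radius of the convergence region around a diagonal matrix with distinct entries is $1/\gamma_1$ up to absolute constants, for every cyclic strategy. Its worst-case order is $\mu_0/\sqrt n$ in general and $\mu_0/\ln n$ for a real diagonal.

We have not determined the best constant between $1/12$ and $3/2$ in the maximum norm, nor whether the factor $\sqrt{1+\ln n}$ in Corollary~\ref{tm:explicit}(iv) is necessary for the spectral norm. A rounding error analysis also remains to be done.

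\end{document}
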